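# Transverse Response Changes the Scaling Law of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on both layers of a network of degree-$p$ Hermite neurons, for a teacher composed of orthogonal modes, in the limit of vanishing Gaussian initialization. When modes are learned independently, strengths $k^{-\beta}$ give the loss exponent $2-1/\beta$. We prove that a trainable output layer changes this exponent. Each mode enlarges the output weights of the neurons that do not learn it, and these neurons then learn the other modes faster. For every even $p$ and every positive simple spectrum, the loss at rescaled time $s$ is at most $C_ps^{-2}$ until a fixed fraction of the neurons has been used. For odd $p$ the bound holds with a logarithmic factor. For even $p\ge4$ we find the exact power law, including its constant. The exponent is $2$ for every $\beta>1$, and twice the independent-mode exponent for $1/2<\beta<1$. For quadratic neurons and $\beta>1$, the order $s^{-2}$ is attained in every sufficiently long window of scales.

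## 1 Introduction

Learning one feature can change the speed at which a network learns an unrelated one. Calvo (2026) determined the sign of this effect in a quadratic population network on $S^4$: training on one mode strengthens the response to an infinitesimal orthogonal mode. We ask whether the effect accumulates over many modes and alters the whole learning curve.

In the additive model of scaling laws it does not. A mode of strength $\lambda_k$ emerges at a time proportional to $1/\lambda_k$, regardless of the other modes. For $\lambda_k=k^{-\beta}$, the loss then decays with exponent $2-1/\beta$. This law has been proved for quadratic neurons (Ben Arous et al., 2025) and for even activations of higher order (Ren et al., 2025). Neither model has an independently trained output weight.

We show that such a weight changes the exponent. The mechanism is simplest when $\beta>1$. Only one neuron learns a given mode, but that mode also lengthens the input weights of the other neurons. A conservation law converts this into growth of their output weights, which multiply their learning speed in every direction. After $N$ modes, the unused neurons have been accelerated by roughly $\sqrt N$. Mode $N$ therefore emerges near time $N^{\beta-1/2}$. The remaining loss, of order $N^{1-2\beta}$, is the inverse square of that time, and $\beta$ cancels.

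Section 2 defines the model and a limiting process, and Section 3 lists the results. Section 4 derives the process from gradient flow. Section 5 proves the spectrum-free bound, Section 6 the exact law, and Section 7 the quadratic lower bound. Sections 8 and 9 discuss limitations and earlier work.

## 2 Model and initialization

Let $x\sim N(0,I_d)$ and $p\ge2$. The neurons are
$$\sigma_w(x)=\frac{|w|^p}{\sqrt{p!}}\,\mathrm{He}_p\Big(\frac{w^\top x}{|w|}\Big),\qquad \mathbb E\,\sigma_w\sigma_v=(w^\top v)^p .$$
For $p=2$ this is the centered quadratic $((w^\top x)^2-|w|^2)/\sqrt2$. The network and teacher are
$$f=\sum_{i=1}^m a_i\sigma_{w_i},\qquad f_*=\sum_{k=1}^d\lambda_k\sigma_{e_k},\qquad \lambda_1>\dots>\lambda_d>0 .$$
The loss is $L=\frac12\mathbb E(f-f_*)^2=\frac12\|R\|^2$, where $R=\sum_k\lambda_ke_k^{\otimes p}-\sum_ia_iw_i^{\otimes p}$. Writing $R(w)=\langle R,w^{\otimes p}\rangle$, gradient flow is
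$$\dot a_i=R(w_i),\qquad \dot w_i=a_i\nabla R(w_i).\tag{1}$$
It conserves $|w_i|^2-pa_i^2$.

All weights are drawn independently from $N(0,\alpha^2)$. We write $(a_i,w_i)(0)=\alpha(b_i,g_i)$ and use the slow time $s=\alpha^{p-1}t$.

An *environment* is a right-continuous, shrinking family of sets $U(s)\subset\{1,\dots,d\}$ of unlearned modes. Let $\tau_k\le\infty$ be the time at which $k$ leaves it. Consider a solution of (1) with the prescribed residual $\sum_{k\in U(s)}\lambda_ke_k^{\otimes p}$ and initial value $(b,g)$. Its *progress* $\zeta(s)=\int_0^sa$ determines it through $w_k(s)=W_k(\zeta(s\wedge\tau_k))$, where, with $q=p-2$,
$$W_k(\zeta)=\begin{cases}g_ke^{2\lambda_k\zeta},&p=2,\\ g_k(1-\zeta/z_k)^{-1/q},\quad z_k=(pq\lambda_kg_k^q)^{-1},&p\ge3.\end{cases}$$
The progress solves
$$\zeta''=F_s(\zeta):=\sum_{k\in U(s)}\lambda_kW_k(\zeta)^p,\qquad \zeta(0)=0,\quad\zeta'(0)=b.\tag{2}$$
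The force is monotone in $\zeta$, since
$$F_s'(\zeta)=p^2\sum_{k\in U(s)}\lambda_k^2W_k(\zeta)^{2p-2}\ge0.\tag{3}$$

We call a neuron *dormant* until its solution blows up. For $p=2$, blow-up means $\zeta\to\infty$, and $w$ aligns with the strongest unlearned mode. For $p\ge3$, it means that $\zeta$ reaches the threshold $z_k$ of an unlearned mode, and $w$ aligns with $e_k$.

**Lemma 1 (Comparison).** *Fix $g$ and an environment. The difference $\Delta$ of the solutions with initial speeds $b+h>b$ is convex and satisfies $\Delta(s)\ge hs$ while both exist. At most two values of $b$ blow up at any given time. For even $p$, every solution is convex, and the blow-up time is nonincreasing in $b$.*

*Proof.* The first claim follows from (3). The last follows from it and from $F_s\ge0$.

If two solutions blew up on the same side at the same time $T$, their difference would tend to zero, contrary to $\Delta\ge hs$. Indeed, for $p\ge3$ both would tend to the same $z_k$. For $p=2$, the conservation law gives $e^{-2\lambda_k\zeta}\sim\sqrt2\lambda_k|g_k|(T-s)$ for both, where $k$ is the strongest unlearned mode. ∎

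The *limiting process* starts with all modes unlearned and evolves all $m$ neurons by (2). When a neuron blows up, we remove it and delete its mode from $U$. Write $s_n$ for the $n$th blow-up time, $N(s)$ for the number of blow-ups by time $s$, and
$$\mathcal L(s)=\tfrac12\sum_{k\in U(s)}\lambda_k^2 .$$

**Lemma 2 (Deleting a neuron).** *Let $U^{(i)}$ be the environment produced without neuron $i$. It is independent of $(b_i,g_i)$ and equals $U$ while $i$ is dormant. Almost surely, no two neurons blow up together.*

*Proof.* Stop each process at its first tie. Dormant neurons do not affect the environment, which gives the first statement. If the first tie involves $i$, then $i$ blows up in $U^{(i)}$ at one of the finitely many blow-up times of the reduced process. By Lemma 1, only finitely many values of $b_i$ allow this. ∎

We denote the blow-up times of the reduced process by $s_n^{(i)}$.

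## 3 Main results

1. *Limit of gradient flow.* As $\alpha\to0$, the loss at slow time $s$ converges almost surely to $\mathcal L(s)$ between jumps (Theorem 1).

2. *A spectrum-free bound.* For even $p$, with probability at least $1-e^{-cm}$,
$$\mathcal L(s)\le Cs^{-2}\qquad\text{whenever }N(s)\le cm.$$
The constants depend only on $p$. For odd $p$ the bound is multiplied by $\log^2(2d)$ (Theorem 2).

3. *The exact scaling law.* Let $p\ge4$ be even and $\lambda_k=k^{-\beta}$. Put $\mu=(p-1)!!$ and $\Lambda=pq(2\log m)^{q/2}$. For $\beta>1$, over a polynomial range of times,
$$\mathcal L(s)\sim\frac{\beta(\beta-1)}{(2\beta-1)^3\mu\Lambda}\,\frac1{s^2}.$$
For $1/2<\beta<1$ the exponent is $2(2-1/\beta)$, again with an explicit constant (Theorem 3).

4. *Quadratic neurons.* For $p=2$ and $\beta>1$, the bound in item 2 is attained up to a constant in every sufficiently long window of scales (Theorem 4).

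The exponents in items 3 and 4 are strictly larger than the additive exponent $2-1/\beta$.

## 4 Vanishing initialization

**Theorem 1 (Limiting loss).**  *Fix $p,d,m$ and the teacher. For almost every $(b_i,g_i)_{i\le m}$ and every $s\notin\{s_n\}$,*
$$\lim_{\alpha\to0}L(\alpha^{1-p}s)=\mathcal L(s).$$

*Proof.* Constants here may depend on all fixed data. Suppose that $n$ modes have been learned. Let $U$ be the remaining set, $P_U$ the projection onto its coordinates, and $S=\sum_{k\in U}\lambda_ke_k^{\otimes p}$.

Let $\Theta$ collect the parameters of the $n$ removed neurons, and set $M(\Theta)=\sum_ja_jw_j^{\otimes p}$. Let $\Theta_*$ be a configuration in which each reproduces its teacher term, with $|w_j|^2=pa_j^2$. Put
$$E=M(\Theta)-M(\Theta_*),\qquad \ell=\tfrac12\|E\|^2-\langle S,E\rangle .$$

*Stability.* Near $\Theta_*$ we claim
$$|P_Uw_j|\le C\|E\|,\qquad \ell\asymp|\nabla\ell|^2\asymp\|E\|^2.\tag{4}$$
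The $w_j$ are linearly independent. Contracting $E$ with $p-1$ copies of a vector dual to $w_j$ and applying $P_U$ gives $a_jP_Uw_j$. This proves the first bound.

For $p\ge3$ it follows that $\langle S,E\rangle=O(\|E\|^3)$. For $p=2$ the learned modes are $1,\dots,n$. If $X$ is the learned block of $M$ and $Y$ its off-diagonal block, the remaining block is $YX^{-1}Y^\top$. Hence
$$0\le\langle S,E\rangle\le(\lambda_{n+1}/\lambda_n+o(1))\|Y\|^2,\qquad \tfrac12\|E\|^2\ge\|Y\|^2,$$
where $\lambda_{d+1}=0$.

By $GL_d$-equivariance, $M$ has constant rank near $\Theta_*$ and is a submersion onto a manifold. In both cases $\ell$ has a nondegenerate minimum on that manifold, which proves (4).

Let $Q$ be the tensor produced by all other neurons and $\xi=\nabla_\Theta\langle M,Q\rangle$. Then $\dot\Theta=-\nabla\ell-\xi$, and (4) gives
$$\frac{d}{dt}\sqrt\ell\le-c\sqrt\ell+C|\xi|,\qquad \int_{t_0}^t|\dot\Theta|\le C\sqrt{\ell(t_0)}+C\int_{t_0}^t|\xi|.\tag{5}$$

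*Plateau.* We construct times $t_n$ inductively, with $\alpha^{p-1}t_n\to s_n$. At these times $\Theta\to\Theta_*$, and the other neurons, divided by $\alpha$, converge to their values in the limiting process. The induction starts at $t_0=s_0=0$.

While the rescaled dormant neurons remain bounded, $\xi=O(\alpha^{p+1})$. Over a time $O(\alpha^{1-p})$, (5) then gives $\Theta\to\Theta_*$ and $R\to S$ uniformly. Gronwall's inequality gives convergence of the rescaled neurons, and of the loss, up to any slow time below $s_{n+1}$. If $s_{n+1}=\infty$, we are done.

*Escape.* By Lemma 2, exactly one limiting neuron $(a,w)$ blows up at $s_{n+1}$, say on mode $k$. We may assume $a>0$, since $(a,w)\mapsto(-a,-w)$ is a symmetry for odd $p$. Let $\rho=|w|$, let $\phi$ be the distance from $w/\rho$ to $\pm e_k$, and set $V=\phi^2+\ell$.

Fix a small $\eta>0$. Start at a slow time so close to $s_{n+1}$ that $V<\eta/2$ and $\rho/\alpha\to K$, with $K$ large. Stop when $\rho=\eta$, when $V=\eta$, when $\Theta$ leaves the neighborhood in (4), or when another dormant neuron exceeds a fixed large multiple of $\alpha$.

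Until then $a\asymp\rho$ and $\dot\rho\asymp\rho^p$, so the interval has slow duration $O(K^{1-p})$. The other rescaled neurons have bounded velocity because $\|R\|$ is nonincreasing. They move by $O(K^{1-p})$.

By (4), $|\xi|\le C(\rho^{p+1}\sqrt V+\alpha^{p+1})$. Moreover, $e_k$ is a nondegenerate local maximum of $S$ on the sphere, and a neuron's own term in $R$ does not rotate it. Therefore
$$\frac{d}{dt}\phi^2\le\rho^{p-1}(-c\phi^2+C\ell)+C\alpha^{2p+2},\qquad \dot\ell\le-c\ell+C\rho^{2p+2}V+C\alpha^{2p+2}.$$
For small $\eta$, their sum is $\dot V\le-c\rho^{p-1}V+C\alpha^{2p+2}$. With starting values $V_0,\rho_0$, this gives
$$V\le V_0(\rho_0/\rho)^c+C\alpha^{p+3},\qquad \int|\xi|\,dt\le C\int_{\rho_0}^\eta\rho\sqrt V\,d\rho+C\alpha^2\longrightarrow0 .$$
Thus the interval ends with $\rho=\eta$, and at its end $\phi\to0$ and $\Theta\to\Theta_*$. Since $K$ is arbitrary, its final slow time tends to $s_{n+1}$.

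*Transition.* Start (1) from the limit of these final states. Only the escaping neuron moves. It stays parallel to $e_k$ and converges to $aw^{\otimes p}=\lambda_ke_k^{\otimes p}$. By continuous dependence, an additional time that diverges sufficiently slowly gives $t_{n+1}$. ∎

## 5 A spectrum-free bound

Set $D=1$ for even $p$ and $D=\log(2d)$ for odd $p$. Constants in this section depend only on $p$.

**Lemma 3 (Forced blow-up).** *Fix an environment and a time $s$, and let $\Sigma=\sum_{k\in U(s)}\lambda_k^2$. If $s^2\Sigma\ge C_0D^2$, a standard Gaussian neuron blows up by time $s$ with probability at least $c_0$.*

*Proof.* Let $p$ be even and $b\ge0$. Then $\zeta\ge0$, and $F_r\ge F_s$ for $r\le s$. The function $F_s$ is a sum of log-convex functions, so
$$\zeta''\ge F_s(0)e^{\kappa\zeta},\qquad \kappa=F_s'(0)/F_s(0).$$
The corresponding equation, started from rest, blows up at time $\pi/\sqrt{2F_s'(0)}$. By (3) and the Paley–Zygmund inequality, $F_s'(0)\ge c\Sigma$ with probability bounded below. This proves the even case.

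Let $p$ be odd. Suppose first that $\lambda_k^2>\Sigma/2$ for some $k\in U(s)$. Pair two neurons that differ only in $g_k=\pm\gamma$, with $\gamma\ge1$. Their progresses satisfy $\zeta_+\ge\zeta_-$, so at each time either $\zeta_+\ge0$ or $\zeta_-\le0$. Consequently $(\zeta_+-\zeta_-)''\ge\lambda_k$. While both are dormant, $\zeta_+-\zeta_-<2/(pq\lambda_k)$. One of the pair must therefore blow up by time $2/\lambda_k$, which suffices.

Otherwise, split $U(s)$ into two sets, each contributing at least $\Sigma/4$. Apply Paley–Zygmund to the positive coordinates of the first set and the negative coordinates of the second. With probability bounded below,
$$\sum_{k\in U(s),\ \pm g_k>0}\lambda_k^2g_k^{2p-2}\ge c\Sigma\quad\text{for both signs},\qquad |g|\le C\sqrt d .$$
Since $|W_k(\zeta)|\ge|g_k|$ when $\zeta g_k\ge0$, we get $F_r'\ge c\Sigma$ for all $r\le s$. There are also thresholds of both signs with $|z_k|\le Cd/\sqrt\Sigma$, which confine $\zeta$.

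If speeds $b<b'$ both survive to time $s$, comparison with a linear equation gives
$$(b'-b)\sinh(cs\sqrt\Sigma)\le Cd .$$
For large $C_0$, all surviving speeds lie in an interval of length one. The Gaussian $b$ lies outside it with probability at least $1/2$. ∎

**Theorem 2 (Inverse-square bound).** *For every $p\ge2$ there are $c,C>0$ such that, for all $d$, $m$ and $(\lambda_k)$, with probability at least $1-e^{-cm}$,*
$$\mathcal L(s)\le CD^2s^{-2}\qquad\text{for all }s>0\text{ with }N(s)\le cm .$$
*In particular, the bound holds at all times if $m\ge d/c$.*

*Proof.* For each set $I$ of at most $cm$ neurons, run the process on $I$ alone. Let $s_I$ be the first time, if any, at which its environment satisfies the hypothesis of Lemma 3.

Suppose the bound fails at time $s$ with $C=C_0/2$, and let $I$ be the set removed by then. The process on $I$ has the same environment as the full process on $[0,s]$. Thus $s_I\le s$, and every neuron outside $I$ survives to $s_I$ in that environment.

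For fixed $I$, independence bounds the probability of this event by $(1-c_0)^{m-|I|}$. There are at most $(e/c)^{cm}$ choices of $I$. The union bound is at most $e^{-cm}$ for small $c$. ∎

## 6 The exact scaling law

From now on $p$ is even, $\lambda_k=k^{-\beta}$ with $\beta>1/2$, and $m\to\infty$ with $d\le m^{O(1)}$. Constants may depend on $p$, $\beta$ and all other fixed parameters. The symbol $\mathsf P$ denotes a fixed power of $\log m$ that may change between lines.

Before time $s_N$ we have $\mathcal L\ge\frac12\sum_{k=N}^d\lambda_k^2$. Theorem 2 and Gaussian tails therefore give, outside an event of probability $O(m^{-5})$,
$$s_N\le CN^{\beta-1/2}\quad\big(N\le\min(cm,d/2)\big),\qquad |b_i|,|g_{ik}|\le C\sqrt{\log m}.\tag{6}$$

The obstacle to a matching bound is a neuron that nearly blows up just before its mode is removed. It retains a very large speed. The next lemma limits the number of such neurons.

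**Lemma 4 (Marginal neurons).** *Fix $N$ and $h\le(\log m)^{-1/2}$. With all other weights fixed, let $b_i^*$ be the infimum of the values of $b_i$ that put $i$ among the first $N$ blow-ups. Suppose $\mathcal B_i\subset[b_i^*-h,\infty)$ does not depend on $b_i$ and is covered by $J$ intervals of length $h$. Then*
$$\mathbb E\,\#\{i:b_i\in\mathcal B_i,\ |b_i|\le C\sqrt{\log m}\}\le C'JhN\sqrt{\log m}.$$

*Proof.* Let $H=\sqrt{\log m}$ and let $\varphi$ be the Gaussian density. Condition on all weights except $b_i$. If $u\in\mathcal B_i$ and $|u|\le CH$, then
$$\Pr(b_i>b_i^*)\ge\Pr(u+h<b_i<u+h+1/H)\ge c\varphi(u)/H .$$
The conditional probability being counted is thus at most $CJhH\Pr(b_i>b_i^*)$. By Lemmas 1 and 2, at most $N$ neurons satisfy $b_i>b_i^*$. Sum over $i$ and take expectations. ∎

### 6.1 Common progress

For the rest of this section let $p\ge4$ and $m^\varepsilon\le N\le\min(m,d)^{1-\varepsilon}$. The thresholds of neuron $i$ are denoted $z_{ik}$.

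For $0<\theta<1$, let $\mathcal C_i(\theta)$ consist of the modes $k$ such that, for some $s<s_N^{(i)}$,
$$k\in U^{(i)}(s),\qquad \theta z_{ik}\le\min_{l\in U^{(i)}(s)}z_{il}.$$
This set does not depend on $b_i$. It contains every mode $k$ for which the dormant neuron reaches $\zeta_i\ge\theta z_{ik}$ before $s_N^{(i)}$, while $k$ is unlearned.

**Lemma 5 (Competing modes).** *For fixed $\gamma>1-\theta$, with probability $1-O(m^{-5})$, every $i$ satisfies $|\mathcal C_i(\theta)|\le N^\gamma$.*

*Proof.* Condition on $U^{(i)}$. At least $N$ modes of index at most $2N$ remain unlearned before $s_N^{(i)}$. Except with probability $e^{-cN}$, one of them has $|g_{ik}|\ge1$. By (6), this confines $\mathcal C_i(\theta)$ to $[1,N\mathsf P]$.

Fix a small $\delta>0$. Divide this range into $O(\log m)$ blocks on which $\lambda_k$ varies by a factor of at most $1+\delta$. List each block in decreasing order of learning time in $U^{(i)}$, breaking ties by index. This order is independent of $g_i$.

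Whenever a mode is unlearned, so are its predecessors in the list. Membership in $\mathcal C_i(\theta)$ thus requires
$$g_{ik}^2\ge\frac{\theta}{1+\delta}\max_{l\text{ before }k}g_{il}^2,$$
where we used $2/q\le1$.

For $j\ge N^\delta$, the maximum over the first $j$ positions is at least $2(1-\delta)\log j$, except with probability $\exp(-j^{\delta/2})$. Position $j+1$ then requires $g_{ik}^2\ge2\theta'\log j$, with $\theta'=\theta(1-\delta)/(1+\delta)$. These last events are independent and have probabilities at most $j^{-\theta'}$.

Chernoff's inequality bounds the total count by $\mathsf P(N^\delta+N^{1-\theta'})$, with superpolynomially small failure probability. Take $\delta$ small and sum over $i$. ∎

Define the *mean progress* by
$$\bar\zeta''(s)=\mu\sum_{k\in U(s)}\lambda_k,\qquad \bar\zeta(0)=\bar\zeta'(0)=0,\qquad \bar a=\bar\zeta'.\tag{7}$$

**Lemma 6 (Common progress).** *Fix $0<\eta<1/40$. For some $c>0$, with probability at least $1-m^{-c}$:*

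*(i) Every neuron with $b_i\ge0$ that is dormant at $s_N$ satisfies*
$$\zeta_i(s_N)\ge\bar\zeta(s_N)-N^{\beta-c}.$$

*(ii) In all but $N^{1-c}$ of the first $N$ blow-ups, the neuron $i$ and its mode $k$ satisfy*
$$z_{ik}\le(1-\eta)^{-4}\bar\zeta(s_N)+N^{\beta-c}.$$

*Proof.* A Gaussian polynomial $X$ of degree $p$ satisfies $\Pr(|X|>u\|X\|_2)\le\exp(-c_pu^{2/p})$ for $u\ge2$ (Janson, 1997, Theorem 6.7). Apply this to $\sum_k\lambda_k(g_{ik}^p-\mu)$, summed over each set in $U^{(i)}$. By Lemma 2 and Theorem 2, every neuron dormant at $s\le s_N$ satisfies
$$\Big|\int_0^sF_r(0)\,dr-\bar a(s)\Big|\le\mathsf P\int_0^s\sqrt{\mathcal L(r)}\,dr\le\mathsf P.\tag{8}$$
If $b_i\ge0$, then $F_r(\zeta_i)\ge F_r(0)$. Integrating (8) and using (6) proves (i).

*Near misses.* Put $\theta=1-\eta$ and $h=N^{-1/10}$. By Lemma 5, we may assume
$$|\mathcal C_i(\theta)|\le N^{1/20},\qquad |\mathcal C_i(\eta)|\le N^{1-\eta/2}.$$
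In the environment $U^{(i)}$, say that $i$ has a *near miss* on $l$ if it is dormant at $\tau_l<s_N^{(i)}$ and
$$\zeta_i(\tau_l)\ge\max(\theta z_{il},\,z_{il}-h\tau_l).$$
This requires $l\in\mathcal C_i(\theta)$. By Lemma 1, increasing $b_i$ by $h$ would force blow-up by $\tau_l$. The values of $b_i$ giving a near miss on $l$ therefore have diameter at most $h$ and lie in $[b_i^*-h,\infty)$.

Lemma 4, with $J=N^{1/20}$, and Markov's inequality show that at most $N^{1-c}$ neurons have a near miss.

*The other neurons.* Consider a neuron without near misses that blows up on mode $k$ at time $T\le s_N$. Drop the index $i$. Let $T'$ be the time at which $\zeta=\theta z_k$, and take $s\le T'$.

For a mode $l$, put $t=s\wedge\tau_l$. If $\zeta(t)\le\theta z_l$, then $w_l(s)^2\le\mathsf P$. Otherwise $l\in\mathcal C(\theta)$ and $z_l<z_k$, so $l$ is learned before $T$. There is no near miss, and hence
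$$z_l-\zeta(t)\ge z_l-\zeta(\tau_l)\ge ht .$$
Convexity gives $\theta z_l<\zeta(t)\le ta(s)$. Thus $w_l(s)^q\le g_l^qa(s)/(\theta h)$, and $w_l(s)^2\le\mathsf P(1+a(s)/h)$.

Let $I(s)$ be the time integral of those terms in (2) for which $\zeta\ge\eta z_l$. These terms occur only after $a$ has become positive, so $I\le a$ whenever $I'>0$. Since $(w_l^2)'=2pa\lambda_lw_l^p$ for unlearned $l$,
$$I(s)^2\le2\int_0^saI'\le\frac1p\sum_{l\in\mathcal C(\eta)}w_l(s)^2\le\mathsf P\big(N^{1-\eta/2}+N^{3/20}a(s)_+\big).$$
For large $m$ this gives $I\le\eta a_++N^{1/2-\eta/5}$.

The remaining terms in (2) sum to at most $(1-\eta)^{-2}F_s(0)$, because $p/q\le2$. With (8), we obtain
$$a(s)\le(1-\eta)^{-3}\bar a(s)+2N^{1/2-\eta/5}\qquad(s\le T').$$
Integrate to $T'$ and use (6) to prove (ii). ∎

### 6.2 The learning curve

**Theorem 3 (Exact law).** *Let $p\ge4$ be even and fix $\varepsilon>0$. Uniformly over times with $m^\varepsilon\le N(s)\le\min(m,d)^{1-\varepsilon}$, the following equivalence holds in probability:*
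$$\mathcal L(s)\sim\begin{cases}\dfrac{\beta(\beta-1)}{(2\beta-1)^3\mu\Lambda}\,s^{-2},&\beta>1,\\[3mm] \dfrac1{4\beta-2}\Big(\dfrac{\mu\Lambda d^{1-\beta}}{2(1-\beta)}\,s^2\Big)^{-(2-1/\beta)},&\tfrac12<\beta<1.\end{cases}$$

*Proof.* Set $Z_N=N^\beta/\Lambda$. The inequality $z_{ik}\le u^\beta Z_N$ is equivalent to
$$g_{ik}^2\ge2\big(k/(uN)\big)^{2\beta/q}\log m.\tag{9}$$
Fix $u\in[1/2,2]$ and a small $\delta>0$. With probability at least $1-m^{-c}$, the Gaussian array has two properties.

(a) At most $(u+\delta)N$ modes have a neuron satisfying (9).

(b) After any $N$ neurons are deleted, all but $\delta N$ of the modes $k\le uN$ retain a neuron satisfying (9) and $b_i\ge0$. So do all modes $k\le c_1N$, where $c_1>0$ does not depend on $u$ or $\delta$.

For (a), the expected number of such modes beyond $(u+\delta/2)N$ is at most
$$\sum_{k>(u+\delta/2)N}m^{1-(k/(uN))^{2\beta/q}}\le CNm^{-c}.$$

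For (b), choose $\gamma<\varepsilon/2$ so small that $g_{ik}^2\ge2(1-\gamma)\log m$ implies (9) for $k\le(u-\delta/2)N$. By Chernoff bounds, each such column has at least $m^{\gamma/2}$ entries of this size with $b_i\ge0$. Each neuron has at most $\log m$ of these entries. Deleting $N$ neurons therefore exhausts only $o(N)$ columns. For $k\le c_1N$, the condition $g_{ik}^2\ge\varepsilon\log m$ suffices for (9). Each column has more than $N$ such entries with $b_i\ge0$.

Property (a) with $u=1-3\delta$, together with Lemma 6(ii), gives
$$\bar\zeta(s_N)\ge(1-\eta)^4\big((1-3\delta)^\beta-o(1)\big)Z_N .$$
Next apply (b) with $u=1+2\delta$. More than $N$ modes retain a dormant neuron satisfying (9) and $b_i\ge0$. One of these modes is unlearned, so its neuron has $\zeta_i(s_N)<u^\beta Z_N$. Lemma 6(i) bounds $\bar\zeta(s_N)$ from above. Letting $\eta,\delta\to0$, we find
$$\bar\zeta(s_N)\sim N^\beta/\Lambda.\tag{10}$$

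Now use (b) with $u=1-\delta$. By (10) and Lemma 6(i), the learned set contains $[1,c_1N]$ and differs from $[1,N]$ in $o(N)$ elements. Hence
$$\mathcal L(s_N)\sim\frac{N^{1-2\beta}}{4\beta-2},\qquad \sum_{k\in U(s_N)}\lambda_k\sim\sum_{k=N+1}^d\lambda_k.\tag{11}$$
The failure probabilities are polynomially small. A geometric grid of $O(\log m)$ values of $N$, followed by monotonicity, makes (10) and (11) uniform in $N$.

Suppose $\beta<1$. From time zero onward, the sum in (7) is $(1+o(1))d^{1-\beta}/(1-\beta)$. Thus
$$\bar\zeta(s)\sim\frac{\mu d^{1-\beta}}{2(1-\beta)}s^2,$$
and (10) and (11) give the result.

Suppose $\beta>1$. Since $\varepsilon$ is arbitrary, (10) and (11) hold down to $N_0=m^{\varepsilon/(4\beta)}$. Multiplying (7) by $2\bar a$ and integrating gives, for $N\ge N_1=m^{\varepsilon/2}$,
$$\bar a(s_N)^2=O(Z_{N_0})+(2\mu+o(1))\int_{N_0}^N\frac{n^{1-\beta}}{\beta-1}\,\frac{\beta n^{\beta-1}}\Lambda\,dn\sim\frac{2\mu\beta}{(\beta-1)\Lambda}\,N.\tag{12}$$
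Finally integrate $ds=d\bar\zeta/\bar a$. By (6), the time before $s_{N_1}$ is negligible when $N\ge m^\varepsilon$. Therefore
$$s_N\sim\frac2{2\beta-1}\sqrt{\frac{\beta(\beta-1)}{2\mu\Lambda}}\;N^{\beta-1/2}.$$
Eliminating $N$ with (11) completes the proof. ∎

*Remark.* Equation (12) is the accumulated transverse response. The squared speed grows linearly with the number of learned modes, although these modes become ever weaker. For $\beta>1$ and $d\ge2m$, we also have $\mathcal L\ge cm^{1-2\beta}$ at all times. Monotonicity and Theorem 3 then give the joint law
$$\mathcal L(s)=m^{o(1)}\big(s^{-2}+m^{1-2\beta}\big)\qquad(s\ge1).$$

## 7 Quadratic neurons

For $p=2$ there are no finite thresholds, and a neuron can gain speed from many modes at once. We show that a large gain would force a slightly faster copy of that neuron to blow up.

**Lemma 7 (Cost of acceleration).** *Let $y,\Delta$ be convex functions on $[0,T)$ with locally Lipschitz derivatives. Suppose $y(0)=\Delta(0)=0$ and $0<\Delta'(0)=h\le B=y'(0)$. Assume that, almost everywhere on $\{y''>0\}$, there is $\chi\ge4$ with*
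$$\Delta''\ge(e^{\chi\Delta/y}-1)\,y'',\qquad yy''\le4\chi\,(y')^2 .$$
*Then $y'\le2^{51}B(B/h)^{17}$.*

*Proof.* Put $r=\Delta/y$, $v=\Delta'/y'$ and $\nu=\log y'$. The Wronskian $y\Delta'-\Delta y'$ is nondecreasing, so $v\ge r$. Where $y''=0$, both $r'$ and $v'$ are nonnegative. Elsewhere,
$$r'\ge\frac{v-r}{4\chi}\,\nu',\qquad v'\ge\Big(\chi r+\frac{\chi^2r^2}2-v\Big)\nu' .$$
Let $\Psi=r^{16}v$ and $u=v/(\chi r)$. Since $\chi\ge4$,
$$\frac{\Psi'}\Psi\ge\Big(3u+\frac1u-2+u+\frac v{2u^2}\Big)\nu'\ge(1+v^{1/3})\nu'\ge(1+\Psi^{1/51})\nu'.$$
Here we used $3u+1/u\ge2\sqrt3$ and $u+v/(2u^2)\ge v^{1/3}$. Initially $\Psi=(h/B)^{17}$, so
$$\log\frac{y'}B\le\int_{(h/B)^{17}}^\infty\frac{d\Psi}{\Psi(1+\Psi^{1/51})}=51\log\big(1+(B/h)^{1/3}\big).\qquad∎$$

**Theorem 4 (Quadratic sharpness).** *Let $p=2$ and $\beta>1$. There is $\eta>0$ with the following property. If $n\ge\log^2m$ and $N=n^{36}=o(\min(m,d))$, then, with probability tending to one, some $k\in[n,2N]$ satisfies*
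$$s_k\ge\eta k^{\beta-1/2},\qquad\text{and hence}\qquad \mathcal L(s_k)\asymp s_k^{-2}.$$

*Proof.* Quadratic modes are learned in order, so $\mathcal L(s_k)\asymp k^{1-2\beta}$. The second assertion thus follows from the first and (6). We may also assume that
$$\sum_{k\le j}g_{ik}^2\le C(j+\log m)\qquad\text{for all }i,j.\tag{13}$$
Suppose $s_k<\eta k^{\beta-1/2}$ throughout $[n,2N]$. The constants below do not depend on $\eta$.

Apply Lemma 4 with $h=1/\log m$ and $\mathcal B_i=[b_i^*-h,b_i^*]$. With probability tending to one, fewer than $N$ neurons lie in these intervals. Some neuron that blows up in $(s_N,s_{2N}]$ therefore has $b_i+h<b_i^*$. Fix this neuron. The difference $\Delta$ in Lemma 1 is finite on $[0,s_N)$.

Let $\kappa=F_s'(\zeta)/F_s(\zeta)$, and call a time *steep* if $\kappa\zeta\ge8$. Log-convexity gives
$$\Delta''\ge(e^{\kappa\Delta}-1)\zeta'',$$
and also $\zeta''\le e^8F_s(0)$ at times that are not steep. Earlier forces dominate the current force, so for $\zeta>0$,
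$$a^2\ge2\int_0^\zeta F_s(z)\,dz\ge\frac{2(1-e^{-\kappa\zeta})}{\kappa}\,\zeta''.\tag{14}$$
In particular, $\zeta''\le\kappa a^2$ at steep times.

Summation by parts, using (6) and (13), yields
$$\int_0^sF_r(0)\,dr=\sum_k\lambda_kg_k^2\min(s,s_k)\le\begin{cases}C\sqrt n,&s\le s_n,\\ C\sqrt n+C\eta\sqrt j,&s\le s_j,\ n<j\le N.\end{cases}$$
Define $y(0)=0$ and $y'(0)=B=C_1\sqrt n$. Set $y''=\zeta''$ at steep times and $y''=0$ otherwise. For large $C_1$, we have $y'\ge a$ and $y\ge\zeta$ up to $s_n$. For $s\le s_j$ with $n<j\le N$,
$$a-y'\le C\eta\sqrt j,\qquad \zeta-y\le C\eta^2j^\beta.\tag{15}$$

At a steep time with $j=N(s)+1>n$, we have $\kappa\le4j^{-\beta}$. Hence $\zeta\ge2j^\beta$ and $a\ge\zeta/s\ge2\sqrt j/\eta$. For small $\eta$, it follows that $y\ge\zeta/2$ and $y'\ge a/2$ at all steep times before $s_N$.

Lemma 7 now applies with $\chi=\kappa y$. It gives $y'\le Cn^{35/2}=o(\sqrt N)$. By (15), $a(s_N)\le\sqrt N$.

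After $s_N$, the first inequality in (14) and the bound (13) give
$$a'\le F_s(0)+2\lambda_Na^2\le CN^{-\beta}(N+a^2).$$
Blow-up thus takes at least a further time $cN^{\beta-1/2}$. For small $\eta$, this contradicts $s_{2N}<\eta(2N)^{\beta-1/2}$. ∎

## 8 Limitations

The initialization scale tends to zero before the width and dimension grow. Theorem 1 transfers the conclusions to gradient flow for sufficiently small $\alpha$, but gives no polynomial threshold for $\alpha$. We use the population loss, orthogonal modes and a single Hermite degree. The results concern training time and make no claim about sample complexity.

The relative scale of the layers matters. We give all weights the same variance. An output weight initially of size $\alpha\sqrt d$, the proportion used by Calvo (2026), would already exceed the gain in (12). We also use Gaussian inputs in place of that paper's spherical inputs. For even $p$, the proofs use positivity of the $\lambda_k$.

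For quadratic neurons, we do not prove a lower bound at every time. Theorem 4 excludes any faster power law over a long window, but allows temporary excursions below $s^{-2}$. Its window exponent is not optimized. For odd $p$, for $\beta=1$, and for quadratic neurons with $\beta<1$, we prove only the upper bound.

## 9 Related work

Michaud et al. (2023) proposed that smooth scaling laws arise from many separate learning events. The closest rigorous results are those of Ren et al. (2025) and Ben Arous et al. (2025). Both consider orthogonal teachers with power-law strengths and obtain the time exponent $2-1/\beta$. Both also treat online SGD, which we do not. Ren et al. tie the amplitude of a neuron to its norm, and Ben Arous et al. train the first-layer matrix. The selection of modes by the largest values of $\lambda_kg_{ik}^{p-2}$ follows the selection principle of Ren et al. Here the speed of that selection evolves with the modes already learned.

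Bordelon et al. (2025) use dynamical mean-field theory to show that feature learning improves exponents for hard tasks in a linear model with power-law data. Our inputs are isotropic and our network is nonlinear. For $\beta>1$, the resulting exponent does not depend on the spectrum.

The limiting process is an instance of the alternating gradient flows of Kunin et al. (2025), who prove convergence to gradient flow for diagonal linear networks. Theorem 1 supplies the justification needed in our model. Related escape and deflation arguments appear in Kumar and Haupt (2025) and Ge et al. (2021). Zhang et al. (2025) study one-neuron-at-a-time growth in quadratic models under the same initialization, and observe that width shortens their plateaus.

The question of transverse response, the description of characteristics by $\int a$, and the use of sign pairing were suggested by Calvo (2026). Deleting one particle and shifting a Gaussian variable are standard probabilistic devices. Our contribution is the spectrum-free bound and the sharp scaling statements of Theorems 2–4.

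## 10 Conclusion

Orthogonal modes interact through the output weights of neurons that have not yet learned anything. This interaction accumulates and changes the exponent of the learning curve. For summable power-law teachers and even degrees, it replaces $2-1/\beta$ by $2$: exactly for $p\ge4$, and as a sharp upper envelope for $p=2$. A pointwise quadratic law and a quantitative initialization threshold remain open.
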